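# Sparse Reduction of Complex Symmetric Network Systems by Combinations of Real and Imaginary Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schur complements of complex symmetric matrices $W+i\omega T$, where $W$ and $T$ are graph Laplacians, are approximated by means of the real combinations $W+\alpha T$. For $k$ retained unknowns and a fixed frequency, relative accuracy $\varepsilon$ is achieved by a $k\times k$ matrix with $O(k\varepsilon^{-4})$ nonzero entries. For large $k$ the exponent 4, twice that of the real case, is optimal. On a band $\omega_0\le\omega\le\omega_1$, the same accuracy is achieved by one pair of positive semidefinite matrices with $k\varepsilon^{-4}\log^{O(1)}(\omega_1/(\varepsilon\omega_0))$ nonzero entries. If this pair has to consist of Laplacians, no bound polynomial in $k$, $1/\varepsilon$ and $\log(\omega_1/\omega_0)$ is possible.

**AMS subject classifications:** 65F50, 05C50, 94C05

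**Key words:** Complex symmetric system, Schur complement, spectral sparsification, RC network, model reduction.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite matrices and $\omega>0$. We study the system

$$(W+i\omega T)x=b \tag{1.1}$$

when $b$ is supported on the first $k\ge2$ indices, called terminals, and only the terminal values of $x$ are needed. Partition $A(s)=W+sT$ accordingly. We call $(W,T)$ a *semidefinite pair* if $\operatorname{null}(W_{22})\cap\operatorname{null}(T_{22})=\{0\}$. Its *response* is the Schur complement

$$Y(s)=A_{11}(s)-A_{12}(s)A_{22}(s)^{-1}A_{21}(s),\qquad s\notin(-\infty,0].$$

A *Laplacian* is a real symmetric matrix with nonpositive off-diagonal entries and zero row sums. If $W$ and $T$ are Laplacians and the graph of $W+T$ is connected, we call $(W,T)$ an *RC network*. Then (1.1) is Kirchhoff's law for a circuit of resistors and capacitors, the ground being one of the terminals. The response is usually dense, and the question is how much of it has to be kept.

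A common approach to (1.1) is to work with real combinations of $W$ and $T$ [1, 2]. Wang et al. [19] did so for matrices that are both only semidefinite, and Huang and Chen [7] added a second parameter to their combination of real and imaginary parts (CRI).

**GCRI Iteration Method.** For $\omega=1$ and $\alpha,\beta>0$, the iterates are defined by

$$(\alpha T+W)x^{(j+1/2)}=(\alpha-i)Tx^{(j)}+b,\qquad(\beta W+T)x^{(j+1)}=(\beta+i)Wx^{(j+1/2)}-ib.$$

For an RC network, these real combinations are Laplacians, and so are their Schur complements [5]. The theory started by Spielman and Teng [17] therefore applies to them — cf. [10, 11]. A *$\delta$-sparsifier* of a Laplacian $L$ is a Laplacian $\tilde L$ with $(1-\delta)L\preceq\tilde L\preceq(1+\delta)L$.

**Sparsification Theorem** (Batson et al. [3], Durfee et al. [6]). Let $0<\delta\le1/2$.

1. Every Laplacian of order $k$ has a $\delta$-sparsifier with $O(k\delta^{-2})$ nonzero entries.
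2. Consider a connected Laplacian with $n$ nodes, $m$ edges and $k$ terminals. With probability at least $1-p$, a randomised algorithm finds a $\delta$-sparsifier of its Schur complement with $O(k\delta^{-2}\log(n/p))$ nonzero entries in $(m+n\delta^{-2})\log^{O(1)}(n/p)$ operations.

This theorem does not apply to $Y(i\omega)$, whose real and imaginary parts need not be Laplacians. In circuit simulation, congruence transformations [9, 13] preserve semidefiniteness but tend to produce dense matrices. Node elimination [16] keeps a physical circuit at the cost of local approximations. The loss of sparsity for many terminals has motivated further methods [8, 20]. To our knowledge, none of them guarantees a prescribed accuracy with a number of entries nearly linear in $k$.

In this work we extend the sparsification theorem to alternating current and find its limits. Errors at frequency $\omega$ are measured relative to the real matrix $Y(\omega)$.

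* For $0<\theta<\pi$, the response $Y(e^{i\theta})$ of an RC network is approximated to accuracy $\varepsilon$ by a $k\times k$ matrix with $O_\theta(k\varepsilon^{-2\pi/(\pi-\theta)})$ nonzero entries (Theorem 3.1). For large $k$, this is optimal up to a power of $\log(1/\varepsilon)$ (Theorem 4.1). For the system (1.1) the exponent is 4.
* On a band $[\omega_0,\omega_1]$, the network can be replaced by one semidefinite pair with $k\varepsilon^{-4}$ nonzero entries up to logarithmic factors. This size does not depend on $n$ or on the element values (Theorem 3.2).
* The reduced pair cannot in general be an RC network. There are networks for which accuracy of order $k^{-7}$, on a band with $\log(\omega_1/\omega_0)=O(k\log k)$, requires an RC network with exponentially many edges (Theorem 4.2).

The last result contrasts with the real case, where all internal nodes can be eliminated. It also contrasts with Rote's theorem [14], by which $O(k)$ nodes suffice at a single frequency if arbitrary admittances with positive real part are allowed. Exact positive realisations of linear systems are known to need many states in some cases [4]. Our bound holds for approximate realisations with arbitrarily placed resistors and capacitors.

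We use the following notation. The number of nonzero entries of $E$ is $\operatorname{nnz}(E)$, and $\mathbf 1$ is the vector of ones. For $M\succeq0$, let $\|E\|_M$ be the least $c\in[0,\infty]$ such that

$$|x^HEy|\le c\,(x^HMx)^{1/2}(y^HMy)^{1/2}\quad\text{for all complex }x,y.$$

Thus $M\preceq cM'$ implies $\|E\|_{M'}\le c\|E\|_M$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, while $C_\theta$ and $c_\theta$ are positive and depend only on $\theta$.

Section 2 describes two constructions, and Section 3 estimates their accuracy and size. Section 4 contains the examples that give the lower bounds. Section 5 lists the questions left open.

## 2. CRI Sparsification and Reduction Methods

The idea is to eliminate and sparsify only in real combinations of $W$ and $T$, and then to continue the result analytically in $s$. For a parameter $\tau\ge1$, set

$$h=\pi/\tau,\qquad\rho=2\sqrt\tau+1,\qquad\delta=e^{-\pi\tau},\qquad\alpha_j=e^{jh},\qquad Y_j=Y(\alpha_j),\quad j\in\mathbb Z,$$

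$$c_j(z)=\frac{\sin\tau(z-jh)}{\tau(z-jh)}\,e^{-(z-jh)^2},\qquad d_l=c_l'(0)=\frac{(-1)^{l+1}}{lh}\,e^{-(lh)^2},\quad l\ne0.$$

The $c_j$ are the sinc functions with a Gaussian multiplier studied in [15]. The loss of a fixed fraction of the correct digits in analytic continuation is classical [18]. It will turn out that for sparse approximation of $Y(e^{i\theta})$ no other construction avoids this loss.

**CRI Sparsification Method.** Write $c_j(i\theta)=\sum_{\nu=0}^3i^\nu c_{j\nu}$ with $0\le c_{j\nu}\le|c_j(i\theta)|$. Take $\delta$-sparsifiers $\tilde L_\nu$ of the four Laplacians $L_\nu=\sum_{|jh|\le\rho}c_{j\nu}Y_j$, and put

$$S=\tilde L_0+i\tilde L_1-\tilde L_2-i\tilde L_3. \tag{2.1}$$

On a band we want a reduced system of the same type as (1.1). We use the Loewner matrices of rational interpolation [12], formed from sparsified data and corrected on the block diagonal.

**CRI Reduction Method.** Let $\mathcal J$ be the set of $j$ with $\log\omega_0-\rho\le jh\le\log\omega_1+\rho$. Put $J=|\mathcal J|$ and $\eta=C_1J\tau^2\delta$, where $C_1$ is a sufficiently large absolute constant. With $\delta$-sparsifiers $\tilde Y_j$ of $Y_j$, set $D_j=\sum_{0<|lh|\le\rho}d_l\tilde Y_{j+l}$. Define block matrices indexed by $\mathcal J$ as follows:

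$$\begin{aligned}
\hat W_{jl}&=\frac{\alpha_l\tilde Y_j-\alpha_j\tilde Y_l}{\alpha_l-\alpha_j},&\hat T_{jl}&=\frac{\tilde Y_l-\tilde Y_j}{\alpha_l-\alpha_j},\qquad j\ne l,\\
\hat W_{jj}&=(1+\eta)\tilde Y_j-D_j,\qquad&\hat T_{jj}&=\alpha_j^{-1}(D_j+\eta\tilde Y_j).
\end{aligned} \tag{2.2}$$

Fix $j_0\in\mathcal J$. The reduced unknowns are a terminal vector $x\in\mathbb R^k$ and internal vectors $v_j\in\mathbb R^{k-1}\times\{0\}$, $j\ne j_0$. Let $B$ map them to $(v_j)_{j\in\mathcal J}$, where $v_{j_0}=x-\sum_{j\ne j_0}v_j$. The reduced pair is

$$\tilde W=B^\top\hat WB,\qquad\tilde T=B^\top\hat TB. \tag{2.3}$$

## 3. Accuracy and Size of the Approximations

We begin with the classical partial fraction form of the response. It follows from the simultaneous diagonalisation used in [7, 19].

**Lemma 3.1.** Let $Y$ be the response of a semidefinite pair and $\omega>0$. There are finitely many $\lambda_\nu\in[0,1]$ and real $M_\nu\succeq0$ such that

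$$Y(\omega s)=\sum_\nu\varphi_{\lambda_\nu}(s)M_\nu,\qquad\varphi_\lambda(s)=\frac{s}{\lambda+(1-\lambda)s},\qquad\sum_\nu M_\nu=Y(\omega). \tag{3.1}$$

In particular,

$$\min(1,s)\,Y(\omega)\preceq Y(\omega s)\preceq\max(1,s)\,Y(\omega),\qquad s>0. \tag{3.2}$$

**Proof.** Rescaling $T$, we may take $\omega=1$. An invertible change of variables that keeps the terminal values does not alter $Y$. Hence we may assume that $W+T=\operatorname{diag}(Y(1),I)$ and $W_{22}=\operatorname{diag}(\lambda_\nu)$.

Let $w_\nu$ be the columns of $W_{12}=-T_{12}$. Semidefiniteness gives $w_\nu=0$ if $\lambda_\nu\in\{0,1\}$. Summing over the other indices, we have

$$\begin{aligned}
Y(s)&=W_{11}+sT_{11}-\sum\frac{(1-s)^2w_\nu w_\nu^\top}{\lambda_\nu+(1-\lambda_\nu)s}\\
&=\Big(W_{11}-\sum\frac{w_\nu w_\nu^\top}{\lambda_\nu}\Big)+s\Big(T_{11}-\sum\frac{w_\nu w_\nu^\top}{1-\lambda_\nu}\Big)+\sum\varphi_{\lambda_\nu}(s)\frac{w_\nu w_\nu^\top}{\lambda_\nu(1-\lambda_\nu)}.
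\end{aligned}$$

The brackets are Schur complements of $W$ and $T$, so they are semidefinite. Since $\varphi_0=1$, $\varphi_1(s)=s$ and $\varphi_\lambda(1)=1$, this proves (3.1). For $s>0$, the number $\varphi_\lambda(s)$ lies between $1$ and $s$, which gives (3.2). ∎

**Remark 3.1.** By (3.1), $Y(\omega)\preceq\operatorname{Re}Y(i\omega)+\operatorname{Im}Y(i\omega)\preceq2Y(\omega)$. Thus $\|\cdot\|_{Y(\omega)}$ measures a relative error for $Y(i\omega)$. We also note that $\|\sum a_\nu M_\nu\|_{Y(\omega)}\le\max|a_\nu|$ by the Cauchy–Schwarz inequality.

**Lemma 3.2.** Let $Y$ be the response of a semidefinite pair, $0<\theta<\pi$, $z=\log\omega+i\theta$ and $u_j=jh-\log\omega$. Then

$$\Big\|Y(e^z)-\sum_{|u_j|\le\rho}c_j(z)Y_j\Big\|_{Y(\omega)}\le C_\theta\,\delta e^{\theta\tau},\qquad\sum_j|c_j(z)|e^{|u_j|}\le C_\theta e^{\theta\tau}, \tag{3.3}$$

$$\Big\|\alpha_jY'(\alpha_j)-\sum_{0<|lh|\le\rho}d_lY_{j+l}\Big\|_{Y_j}\le C\tau\delta,\qquad\sum_{l\ne0}|d_l|e^{|lh|}\le C\tau^2. \tag{3.4}$$

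**Proof.** First let $z=\log\omega+iy$ with $|y|\le\theta$ and $z\notin h\mathbb Z$. Put $F(\zeta)=\varphi_\lambda(e^\zeta/\omega)$ and apply the residue theorem to

$$\frac{F(\zeta)\,e^{-(\zeta-z)^2}\sin\tau z}{(\zeta-z)\sin\tau\zeta}$$

in the strip $|\operatorname{Im}\zeta|\le2\pi$. Vertical sides taken midway between distant grid points contribute nothing in the limit. The residue at $z$ is $F(z)$, and the residue at $jh$ is $-c_j(z)F(jh)$.

The function $F$ has poles only if $0<\lambda<1$. Those in the strip are $\log\omega+v\pm i\pi$, where $e^v=\lambda/(1-\lambda)$, and $F$ has residue $1+e^v$ there. Their contribution is at most

$$C(1+e^v)e^{-v^2}\frac{e^{\tau|y|}}{(\pi-\theta)\sinh\pi\tau}\le C_\theta\,\delta e^{\tau|y|}.$$

On the horizontal sides $|F(\zeta)|\le e^{|\operatorname{Re}\zeta-\log\omega|}$, so they contribute at most $C\delta^2e^{\tau|y|}$. These bounds are uniform in $\lambda$. By Remark 3.1, the holomorphic function $E(z)=Y(e^z)-\sum_{j\in\mathbb Z}c_j(z)Y_j$ satisfies

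$$\|E(z)\|_{Y(\omega)}\le C_\theta\,\delta e^{\tau|y|}. \tag{3.5}$$

At the grid points $E$ vanishes, so (3.5) holds there too.

Next, (3.2) gives $\|Y_j\|_{Y(\omega)}\le e^{|u_j|}$. Since $u^2-|u|\ge4\tau+|u|-\rho$ for $|u|\ge\rho$, we have

$$|c_j(z)|\le\frac{Ce^{\tau|y|-u_j^2}}{\tau|z-jh|},\qquad\sum_je^{|u_j|-u_j^2}\le C\tau,\qquad\sum_{|u_j|>\rho}e^{|u_j|-u_j^2}\le C\tau e^{-4\tau}. \tag{3.6}$$

Taking $y=\theta$ in (3.5) and (3.6) proves (3.3).

Finally, use (3.5) with $\theta=\pi/2$ on the circle $|z-jh|=1/\tau$. Cauchy's estimate and (3.2) give $\|E'(jh)\|_{Y_j}\le C\tau\delta$. As $c_{j+l}'(jh)=d_l$ and $c_j'(jh)=0$, the two sums in (3.6) yield (3.4). ∎

**Theorem 3.1.** Let $Y$ be the response of an RC network with $k$ terminals, $0<\theta<\pi$ and $0<\varepsilon<1$. For suitable $\tau$ and sparsifiers, the complex symmetric matrix (2.1) satisfies

$$\|S-Y(e^{i\theta})\|_{Y(1)}\le\varepsilon,\qquad\operatorname{nnz}(S)\le C_\theta\,k\,\varepsilon^{-2\pi/(\pi-\theta)}.$$

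**Proof.** By (3.2) and (3.3), $L_\nu\preceq C_\theta e^{\theta\tau}Y(1)$. Hence $\|\tilde L_\nu-L_\nu\|_{Y(1)}\le C_\theta\delta e^{\theta\tau}$, and (3.3) gives

$$\|S-Y(e^{i\theta})\|_{Y(1)}\le C_\theta e^{-(\pi-\theta)\tau}.$$

Take the least $\tau\ge1$ for which the right-hand side is at most $\varepsilon$. The sparsification theorem then provides $\operatorname{nnz}(S)=O(ke^{2\pi\tau})$, which is the stated bound. ∎

Replacing $T$ by $\omega T$ gives the same result at any fixed frequency. We now consider a band.

**Theorem 3.2.** Let $Y$ be the response of an RC network with $k$ terminals, $0<\omega_0\le\omega_1$, $0<\varepsilon\le1/3$ and $\mathcal L=\log(\omega_1/(\varepsilon\omega_0))$. For suitable $\tau$ and sparsifiers, (2.3) is a semidefinite pair of order $O(k\mathcal L^2)$ with at most $Ck\varepsilon^{-4}\mathcal L^C$ nonzero entries. Its response $Z$ satisfies

$$\|Z(i\omega)-Y(i\omega)\|_{Y(\omega)}\le\varepsilon,\qquad\omega_0\le\omega\le\omega_1. \tag{3.7}$$

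**Proof.** Let $H_j\in\mathbb R^{n\times k}$ be determined by

$$H_j=\begin{pmatrix}I\\ *\end{pmatrix},\qquad(W+\alpha_jT)H_j=\begin{pmatrix}Y_j\\0\end{pmatrix},$$

and let $H$ be the block row of the $H_j$, $j\in\mathcal J$. Then $H_j^\top(W+\alpha_jT)H_l=Y_j$ and $H_j^\top(W+\alpha_lT)H_l=Y_l$. Solve these equations, and pass to the limit $\alpha_l\to\alpha_j$ for the diagonal blocks. This shows that $H^\top WH$ and $H^\top TH$ are given by (2.2) with $\tilde Y_j$, $D_j$, $\eta$ replaced by $Y_j$, $\alpha_jY'(\alpha_j)$, $0$.

We compare the two pairs. Write $|v|_j^2=v^\top Y_jv$. For $j<l$, (3.2) gives $|v|_j\le|v|_l\le(\alpha_l/\alpha_j)^{1/2}|v|_j$. Consequently both

$$|v^\top(\hat W_{jl}-H_j^\top WH_l)w|\qquad\text{and}\qquad\sqrt{\alpha_j\alpha_l}\,|v^\top(\hat T_{jl}-H_j^\top TH_l)w|$$

are at most

$$\frac{2\delta\alpha_l}{\alpha_l-\alpha_j}|v|_j|w|_l\le C\tau\delta\,|v|_j|w|_l.$$

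For $j=l$, with the terms containing $\eta$ omitted, they are at most $C\tau^2\delta|v|_j|w|_j$ by (3.4). Sum over all blocks and use $\tilde Y_j\succeq Y_j/2$. If $C_1$ is large enough, we obtain

$$\hat W\succeq H^\top WH+\tfrac\eta4\operatorname{diag}(Y_j),\qquad\hat T\succeq H^\top TH. \tag{3.8}$$

Thus $\tilde W$ and $\tilde T$ are semidefinite. The null space of $Y_j$ is spanned by $\mathbf 1$, and the internal vectors have last entry zero. Hence $\tilde W_{22}$ is positive definite.

For $s>0$, the number $x^\top Z(s)x$ is the minimum of the quadratic form of $\tilde W+s\tilde T$ over the internal variables. The vector $\sum H_jv_j$ has terminal part $x$, so (3.8) implies $Z(s)\succeq Y(s)$. Conversely, the internal variables can be chosen so that, up to multiples of $\mathbf 1$, we have $v_j=x$ and $v_l=0$ for $l\ne j$. All blocks in (2.2) annihilate $\mathbf 1$. If $\eta\le1/2$, it follows that

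$$Y_j\preceq Z(\alpha_j)\preceq\hat W_{jj}+\alpha_j\hat T_{jj}=(1+2\eta)\tilde Y_j\preceq(1+4\eta)Y_j,\qquad j\in\mathcal J.$$

In particular, $Z(\omega)\preceq CY(\omega)$ on the band by (3.2). Applying (3.3) with $\theta=\pi/2$ to both $Y$ and $Z$, we find

$$\|Z(i\omega)-Y(i\omega)\|_{Y(\omega)}\le C(\delta+\eta)e^{\pi\tau/2}\le CJ\tau^2e^{-\pi\tau/2}.$$

Choose $e^{\pi\tau/2}=C_2\mathcal L^4/\varepsilon$. Then $\tau\le C\mathcal L\log C_2$ and $J\le C(\mathcal L\log C_2)^2$. For a large absolute constant $C_2$, both $\eta\le1/2$ and (3.7) follow.

The pair has order at most $kJ$. Each of its $J^2$ blocks is a combination of $O(\tau\rho)$ sparsifiers, and each sparsifier has $O(k\delta^{-2})=O(k\mathcal L^{16}\varepsilon^{-4})$ nonzero entries. ∎

**Remark 3.2.** Only $O(\mathcal L^2)$ real Schur complements are involved. By the second part of the sparsification theorem, the pair can be computed with high probability in $(m+n\varepsilon^{-4})(\mathcal L\log n)^{O(1)}$ operations, where $m$ is the number of edges. The bound on the nonzero entries then acquires a factor $\log n$.

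**Remark 3.3.** Adding $x_k$ to every internal unknown gives $\tilde W$ and $\tilde T$ zero row sums and changes only one row and column. The reduced model is therefore a passive circuit, some of whose resistors and capacitors may be negative.

## 4. Extremal Examples

In this section we show that the exponent in Theorem 3.1 is optimal and that the negative elements in Remark 3.3 cannot be avoided.

**Example 4.1.** Let $L$ be the Laplacian of the cube $\{\pm1\}^N$ with edge weights $N^{-1/2}$. The internal nodes are the pairs of vertices of the cube. They are joined by the resistors $L\otimes I$ and the capacitors $I\otimes L$. Each internal node is also joined to $p$ terminals of its own, to each by a conductance $1/p$ and a capacitance $1/p$. Thus $k=4^Np$. With $\Pi=\mathbf 1\mathbf 1^\top/p\in\mathbb R^{p\times p}$, the response is

$$Y(s)=\frac{1+s}{p}\big(I-(1+s)\,G\otimes\Pi\big),\qquad G=\big((1+s)I+L\otimes I+sI\otimes L\big)^{-1}. \tag{4.1}$$

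**Theorem 4.1.** Let $0<\theta<\pi$, and let $\varepsilon>0$ be sufficiently small in terms of $\theta$. If $N$ and $p$ in Example 4.1 are sufficiently large, then every $S\in\mathbb C^{k\times k}$ with $\|S-Y(e^{i\theta})\|_{Y(1)}\le\varepsilon$ satisfies

$$\operatorname{nnz}(S)\ge c_\theta\,k\,\big(\varepsilon\log(1/\varepsilon)\big)^{-2\pi/(\pi-\theta)}.$$

**Proof.** Put $s=e^{i\theta}$, $\zeta=e^{-i\theta/2}$, $\gamma=2\cos(\theta/2)$ and $\varepsilon'=2\varepsilon/\gamma^2$. For $a,b\ge0$,

$$\frac1{1+s+a+sb}=\zeta\int_0^\infty e^{-t(\gamma+\zeta a+\bar\zeta b)}\,dt. \tag{4.2}$$

In particular, $\|G\|_2\le1/\gamma$. Let $X=(1+s)^{-1}I-p(1+s)^{-2}S$. Since $Y(1)\preceq(2/p)I$, we have for large $p$

$$\|X-G\otimes\Pi\|_2\le\varepsilon',\qquad\|X\|_F\le\varepsilon'\sqrt k+\gamma^{-1}\sqrt{k/p}\le2\varepsilon'\sqrt k. \tag{4.3}$$

We shall test $X$ against a matrix with small entries. Define $\tau$ by

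$$\varepsilon'\tau e^{(\pi-\theta)\tau}=c_0/2,\qquad c_0=e^{-6}/6. \tag{4.4}$$

For small $\varepsilon$ we have $1\le\tau\le C_\theta\log(1/\varepsilon)$. Let $\beta=1/2-i\tau$ and

$$d\mu(a)=\frac{a^{\beta-1}e^{-a/\tau}}{\Gamma(\beta)}\,da,\qquad P(w)=\int_0^\infty e^{-wa}\,d\mu(a)=(w+1/\tau)^{-\beta},\quad\operatorname{Re}w\ge0.$$

Since $|\Gamma(\beta)|^2=\pi/\cosh\pi\tau$, the total variation of $\mu$ satisfies $\|\mu\|^2=\tau\cosh\pi\tau$. For $w\ge0$ we have $|P(w)|^2\le\tau$. For $1\le t\le2$, the number $t\zeta+1/\tau$ has modulus at most $3$ and argument at most $-\theta/2+1/\tau$. Hence

$$|P(t\zeta)|^2\ge\tfrac13e^{\theta\tau-2},\qquad1\le t\le2. \tag{4.5}$$

Let $K_a$ be the $N$-fold Kronecker power of $\begin{pmatrix}1&y\\y&1\end{pmatrix}$, where $y=e^{-a/\sqrt N}$, and set

$$\Phi=\iint K_a\otimes K_b\otimes\mathbf 1\mathbf 1^\top\,d\mu(a)\,d\bar\mu(b).$$

Every entry of $\Phi$ has the form $P(w)\overline{P(w')}$ with $w,w'\ge0$, so its modulus is at most $\tau$. The integrand is semidefinite with trace $k$, so the nuclear norm of $\Phi$ is at most $k\tau e^{\pi\tau}$.

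On a character of the cube of degree $j$, the eigenvalue of $L$ is $2j/\sqrt N$ and that of $K_a$ is $(1+y)^{N-j}(1-y)^j$. Therefore

$$k^{-1}\operatorname{tr}\big(\Phi(G\otimes\Pi)\big)=\iint\mathbb E\,\frac1{1+s+\xi_a+s\xi_b'}\,d\mu(a)\,d\bar\mu(b).$$

Here $\sqrt N\,\xi_a/2$ is binomial with parameters $N$ and $(1-y)/2$, and $\xi'_b$ is an independent copy of $\xi_b$. This expression does not depend on $p$. As $N\to\infty$, the mean of $\xi_a$ tends to $a$ and its variance tends to zero. By bounded convergence and (4.2), the expression tends to

$$\zeta\int_0^\infty e^{-\gamma t}|P(t\zeta)|^2\,dt.$$

By (4.5), this limit has modulus at least $2c_0e^{\theta\tau}$.

For large $N$, (4.3) and (4.4) now give

$$|\operatorname{tr}(\Phi X)|\ge k\big(c_0e^{\theta\tau}-\varepsilon'\tau e^{\pi\tau}\big)=k\varepsilon'\tau e^{\pi\tau}.$$

On the other hand,

$$|\operatorname{tr}(\Phi X)|\le\tau\sqrt{\operatorname{nnz}(X)}\,\|X\|_F\le2\varepsilon'\tau\sqrt{k\operatorname{nnz}(X)}.$$

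Thus $\operatorname{nnz}(S)\ge\operatorname{nnz}(X)-k\ge k(e^{2\pi\tau}/4-1)$, and the claim follows from (4.4). ∎

**Example 4.2.** Let $r,d\ge1$, $R=rd$, $\ell=2r$ and $0<\varepsilon\le1/2$. Divide $\{1,\dots,R\}$ into sets $I_1,\dots,I_r$ of size $d$, and put $I_{j+r}=I_j$. The terminals are a ground node and disjoint sets $V_1,\dots,V_\ell$, where $V_j$ is a copy of $\{\pm1\}^{I_j}$. Thus $k=r2^{d+1}+1$.

The internal nodes are the points $\sigma\in\{\pm1\}^R$. With $\gamma_t=\ell\varepsilon^{2t-1}$, the node $\sigma$ is joined

* to its restriction in each $V_j$ by a conductance $2^{-R}$;
* to its neighbour in direction $t$ by a capacitance $2^{-R-1}\gamma_t$, for $1\le t\le R$;
* to the ground by a capacitance $2^{-R}\gamma_{R+1}$.

As the frequency grows, the directions of the cube are short-circuited one after another. The network has $O(R2^R)$ edges, and no accurate RC model of it is much smaller.

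**Theorem 4.2.** There is an absolute constant $c>0$ with the following property. Let $Y$ be the response in Example 4.2 with $\varepsilon=cR^{-7}$, and let $\omega_0=\varepsilon^2$, $\omega_1=\varepsilon^{-2R-3}$. Every RC network on the same terminals whose response $Z$ satisfies (3.7) has at least $2^{R-1}/(R+1)$ edges.

**Proof.** We construct $R$ nearly independent random signs on the second network.

*Step 1. Passage to real parameters.* We only use real terminal vectors that vanish at the ground. Such a vector is a tuple $x=(x_1,\dots,x_\ell)$ of functions of $\sigma$, where $x_j$ depends on the coordinates in $I_j$. With $\mathbb E$ denoting the average over the cube, put

$$\langle x,y\rangle=\sum_j\mathbb E\,x_jy_j,\qquad\|x\|^2=\langle x,x\rangle,\qquad\Sigma x=\sum_jx_j.$$

Then $\mathbb E(\Sigma x)^2\le\ell\|x\|^2$. Minimising the energy in the basis of characters gives

$$x^\top Y(s)x=\|x\|^2-\sum_{U\subset\{1,\dots,R\}}\frac{\widehat{\Sigma x}(U)^2}{\ell+s\big(\gamma_{R+1}+\sum_{t\in U}\gamma_t\big)}.$$

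For $0\le t\le R$, let $E_t$ average over $\sigma_1,\dots,\sigma_t$, and let $E_{R+1}=0$. Set

$$s_t=\varepsilon^{-2t},\qquad Q_t(x,y)=\langle x,y\rangle-\ell^{-1}\,\mathbb E\big[(E_t\Sigma x)(E_t\Sigma y)\big],\qquad0\le t\le R+1.$$

Let $s\in\{s_t/2,s_t\}$. The denominator above is at least $\ell/(2\varepsilon)$ if $U\cup\{R+1\}$ has an element not exceeding $t$. Otherwise it lies in $[\ell,\ell(1+2\varepsilon)]$. Hence $|x^\top Y(s)x-Q_t(x,x)|\le2\varepsilon\|x\|^2$.

Write $a=x^\top Y(s)x$ and $\tilde a=x^\top Z(s)x$, and consider

$$f(w)=\frac{x^\top\big(Z(sw)-Y(sw)\big)x}{1+w}.$$

By Lemma 3.1, $f$ is bounded and holomorphic for $\operatorname{Re}w\ge0$. Since $|\varphi_\lambda(iv)|\le|1+iv|$, we have $|f(iv)|\le a+\tilde a$ for all real $v$. By (3.2) and (3.7), $|f(iv)|\le\varepsilon a$ for $\varepsilon\le|v|\le1/\varepsilon$. The Poisson formula at $w=1$ gives

$$\tfrac12|\tilde a-a|\le\varepsilon a+\tfrac4\pi\varepsilon(a+\tilde a).$$

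For small $c$ this implies $\tilde a-a=O(\varepsilon)\|x\|^2$. By polarisation,

$$x^\top Z(s)y=Q_t(x,y)+O(\varepsilon)\|x\|\|y\|,\qquad s\in\{s_t/2,s_t\}. \tag{4.6}$$

*Step 2. Energies on the second network.* Regard each edge $e$, with conductance $w_e$ and capacitance $\kappa_e$, as a unit interval. For continuous piecewise linear functions on the resulting space, define

$$\mathcal E_s(\phi,\psi)=\sum_e(w_e+s\kappa_e)\int_e\phi'\psi',\qquad\mathcal C(\phi,\psi)=\sum_e\kappa_e\int_e\phi'\psi',\qquad\mathcal E=\mathcal E_1.$$

We abbreviate $\mathcal E_s(\psi,\psi)$ to $\mathcal E_s(\psi)$, and likewise for $\mathcal C$. Note that $\mathcal E_s(|\psi|)=\mathcal E_s(\psi)$. The minimum of $\mathcal E_s$ over the functions with terminal values $x$ is $x^\top Z(s)x$.

Let $u_tx$ be the minimiser for $s=s_t$, and write $u=u_{R+1}$. The function $u_tx$ is linear on every edge, and

$$\mathcal E_{s_t}(u_tx,\psi)=x^\top Z(s_t)y\quad\text{if $\psi$ has terminal values }y. \tag{4.7}$$

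Using $u_tx$ as a competitor for $s=s_t/2$, we obtain from (4.6)

$$s_t\,\mathcal C(u_tx)\le2x^\top\big(Z(s_t)-Z(s_t/2)\big)x=O(\varepsilon)\|x\|^2. \tag{4.8}$$

Since $\mathcal E=\mathcal E_{s_t}-(s_t-1)\mathcal C$, relations (4.6)–(4.8) yield

$$\mathcal E(u_tx,u_{t'}y)=Q_t(x,y)+O(\varepsilon)\|x\|\|y\|,\qquad t\le t'. \tag{4.9}$$

*Step 3. Approximate subharmonicity.* Let $x\ge0$ be supported on one $V_j$ with $j\le r$, and let $\psi\ge0$ vanish at the terminals. We claim that

$$\mathcal E(ux,\psi)\le C\sqrt\varepsilon\,\|x\|\,\mathcal E(\psi)^{1/2}. \tag{4.10}$$

Let $\bar x$ be the copy of $x$ on $V_{j+r}$ and $g=u(x-\bar x)$. The form $Q_{R+1}$ takes the value $2\|x\|^2$ at both $x-\bar x$ and $x+\bar x$. The function $|g|$ has terminal values $x+\bar x$, so (4.6) and (4.7) give

$$\mathcal E_{s_{R+1}}\big(|g|-u(x+\bar x)\big)=\mathcal E_{s_{R+1}}(g)-\mathcal E_{s_{R+1}}\big(u(x+\bar x)\big)=O(\varepsilon)\|x\|^2.$$

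Writing $g_\pm=(|g|\pm g)/2$, we conclude that $\mathcal E(g_+-ux)=O(\varepsilon)\|x\|^2$.

Since $\Sigma(x-\bar x)=0$, the form $Q_0$ also takes the value $2\|x\|^2$ at $x-\bar x$. Hence $g$ minimises $\mathcal E$ up to $O(\varepsilon)\|x\|^2$ among the functions with its terminal values. For $a>0$, the function $(g_+-a\psi)_+-g_-$ is one of these, and its two terms are never both nonzero. Therefore

$$\mathcal E(g)-C\varepsilon\|x\|^2\le\mathcal E(g_+-a\psi)+\mathcal E(g_-)=\mathcal E(g)-2a\,\mathcal E(g_+,\psi)+a^2\mathcal E(\psi).$$

Optimising in $a$ proves (4.10) with $g_+$ in place of $ux$, and hence (4.10) itself.

*Step 4. Functions of almost equal modulus.* Let $e_j$ be the indicator of $V_j$. For $t\in I_j$ with $j\le r$, let $\chi_t$ equal $\sigma_t$ on $V_j$ and zero elsewhere. Put $\vartheta=\sqrt{\ell\varepsilon}\le\sqrt{2c}\,R^{-3}$ and

$$z_t=\sqrt\ell\,(u_{t-1}\chi_t-u_t\chi_t),\qquad q=\sqrt\ell\,(u_Re_1-ue_1),\qquad q_j=\sqrt\ell\,(u_0e_j-ue_j).$$

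These functions vanish at the terminals. Both $(Q_t-Q_{t-1})(\chi_t,\chi_t)$ and $(Q_{R+1}-Q_{t'})(e_j,e_{j'})$, $t'\le R$, equal $1/\ell$. By (4.9), each of the numbers

$$\mathcal E(z_t),\qquad\mathcal E(q),\qquad\mathcal E(q_j),\qquad\mathcal E(q,q_j),\qquad-\sqrt\ell\,\mathcal E(u\chi_t,z_t)$$

is $1+O(\vartheta^2)$. In particular, $\mathcal E(q-q_j)=O(\vartheta^2)$.

Apply (4.10) with $x=e_j\mp\chi_t$ and $\psi=|z_t|\pm z_t$, and add the two inequalities. This gives

$$\mathcal E(ue_j,|z_t|)\le\mathcal E(u\chi_t,z_t)+C\sqrt\varepsilon.$$

Since $s_0=1$, we have $\mathcal E(u_0e_j,|z_t|)=0$ by (4.7). Therefore

$$\mathcal E(q,|z_t|)\ge\mathcal E(q_j,|z_t|)-C\vartheta=-\sqrt\ell\,\mathcal E(ue_j,|z_t|)-C\vartheta\ge1-O(\vartheta),$$

and so

$$\mathcal E(|z_t|-q)=O(\vartheta),\qquad1\le t\le R. \tag{4.11}$$

*Step 5. Counting sign patterns.* Let $\xi_t=\operatorname{sign}z_t$, with $\operatorname{sign}0=1$. We regard these as random variables under the probability measure $\nu$ with density $(w_e+\kappa_e)(q')^2/\mathcal E(q)$ on the edge $e$.

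Fix $t$ and a $\pm1$-valued function $F$ of $(\xi_{t+1},\dots,\xi_R)$. Put $\phi=\min_{t'>t}|z_{t'}|$ if $t<R$, and $\phi=q$ if $t=R$. The function $\psi=F\phi$ is continuous, because $\phi$ vanishes wherever $F$ jumps. It is also piecewise linear and vanishes at the terminals.

For $t<R$, the derivative $\phi'$ agrees almost everywhere with one of the $|z_{t'}|'$, $t'>t$. In both cases $\phi$ is built from minimisers with index at least $t$. Hence (4.8) and (4.11) imply

$$s_t\,\mathcal C(\psi)=O(R\vartheta^2),\qquad\mathcal E(\phi-q)=O(R\vartheta).$$

By (4.7), $\mathcal E(u_{t'}\chi_t,\psi)=-(s_{t'}-1)\,\mathcal C(u_{t'}\chi_t,\psi)$. Taking $t'=t-1$ and $t'=t$ and using (4.8), we get $\mathcal E(z_t,\psi)=O(\sqrt R\,\vartheta^2)$.

On the other hand, $z_t'\psi'=\xi_tF\,|z_t|'\phi'$ almost everywhere. Replacing both $|z_t|'$ and $\phi'$ by $q'$ changes the corresponding integral by $O(\sqrt{R\vartheta})$. For sufficiently small $c$, it follows that

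$$|\mathbb E_\nu\,\xi_tF|\le C\sqrt{R\vartheta}\le1/R.$$

Choose $F$ to be the sign of $b_t=\mathbb E_\nu[\xi_t\mid\xi_{t+1},\dots,\xi_R]$. Then $\mathbb E_\nu|b_t|\le1/R$. A random sign with mean $b$ has entropy at least $1-|b|$ bits. By the chain rule, $(\xi_1,\dots,\xi_R)$ has entropy at least $R-1$, so it takes at least $2^{R-1}$ values with positive probability.

Each $z_t$ is linear on every edge, so one edge carries at most $R+1$ of these values. The bound on the number of edges follows. ∎

**Remark 4.1.** In Theorem 4.2, $\log(\omega_1/\omega_0)=O(R\log 2R)$.

* For $d=1$ we have $k=4R+1$. An RC model then needs at least $2^{(k-5)/4}/k$ edges, although $1/\varepsilon$ and $\log(\omega_1/\omega_0)$ are polynomial in $k$.
* For fixed $r$ and $d\to\infty$, both quantities are polylogarithmic in $k$. An RC model needs at least a constant multiple of $k^r/\log k$ edges, whereas Theorem 3.2 gives a semidefinite pair with $k\log^{O(1)}k$ nonzero entries.

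## 5. Conclusion

Real combinations of $W$ and $T$ yield sparse approximations of the complex response of every RC network. For matrices on the terminals, the optimal power of $1/\varepsilon$ is 4 instead of 2. On a frequency band, the semidefinite pairs treated by the CRI and GCRI methods contain reduced models of nearly linear size, while RC networks in general do not contain models of polynomial size.

Three limitations remain. The constants and logarithmic factors in Section 3 have not been optimised, and the methods have not been tested numerically. Theorem 4.1 concerns $k\times k$ matrices with $k$ large in terms of $\varepsilon$, so the best exponent for models with internal variables is not determined here. Theorem 4.2 uses a wide band and a tolerance that decreases with $k$, and it does not settle the size of RC models at a single frequency or at a fixed tolerance.
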